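# Estimating the k-median Cost of a Dynamic Geometric Stream in a Number of Words Independent of Δ

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic geometric stream inserts and deletes points of $\{1,\dots,\Delta\}^d$. For $k\ge2$, the known one-pass algorithms that estimate its k-median cost within $1\pm\epsilon$ use a number of memory words that grows with $\Delta$. Shrivastava [1] asks whether this dependence can be removed, and asks for bounds in arbitrary dimension.

We answer both questions for space, counted in words of $O(\log(nd\Delta))$ bits, where $n$ bounds the number of points. A linear sketch of $\mathrm{poly}(k,d,1/\epsilon)$ words estimates the cost of any one set of $k$ grid centers given after the stream. A second sketch, of $2^{\mathrm{poly}(k/\epsilon)}+d\cdot\mathrm{poly}(k/\epsilon)$ words, estimates the optimal cost over centers in $\mathbb R^d$. Each estimate is within $1\pm\epsilon$ with constant probability, for inputs fixed independently of the sketch's randomness. Reporting an approximate clustering is known to require an unbounded number of words. Hence, under deletions, the optimal value is strictly easier to compute than a solution.

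# Chapter 1: Introduction

## 1.1 Overview: Dynamic Streams and Linear Sketches

The operations Add(p) and Remove(p) maintain a multiset $P\subset[\Delta]^d$ of at most $n$ points. A linear sketch stores $\sum_{p\in P}M(p)$ for a random vector-valued function $M$, so it supports both operations. Sums over $P$ always count multiplicity. Let $|\cdot|$ be the Euclidean norm, and put

$$C(Q,P)=\sum_{p\in P}\min_{q\in Q}|p-q|,\qquad \mathrm{OPT}=\min_{Q\subset\mathbb R^d,\ |Q|\le k}C(Q,P).$$

*Median Cost Evaluation* is the problem of estimating $C(Q,P)$ for a set $Q$ revealed after the stream.

## 1.2 Clustering: k-median under Deletions

Indyk [2] introduced this problem and solved it with one Exclusive Count structure for each distance scale. Shrivastava [1] used dyadic ranges to improve the dependence on $\epsilon$ in the plane, keeping a factor $\log\Delta$. The coresets of Frahling and Sohler [3] and Braverman et al. [4] answer all queries at once. The latter use $k\epsilon^{-2}\mathrm{poly}(d\log\Delta)$ space.

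The closest work is that of Backurs et al. [5]. In the plane they obtain approximation $O(\log k+\log\log\Delta)$ from roughly $k\log\log\Delta$ measurements, and a constant number of measurements when $k=1$. For $k\ge2$ they prove that maintaining a constant-factor clustering, meaning $k$ centers with weights, takes $\Omega(k\log\log(\Delta^2/k)\cdot\log\Delta)$ bits.

Cohen-Addad, Woodruff and Zhou [6] achieve $1+\epsilon$ with $\mathrm{poly}(k,d,1/\epsilon,\log\log(n\Delta))$ words, using two passes. For one pass, they prove that estimating the cost takes $\Omega(\log^2n)$ bits in two settings. In the first, the estimate must be correct at all times, in dimension $\Omega(\log n)$. In the second, it is computed from a weighted sample of input points. Without deletions, a number of words independent of $n$ and $\Delta$ suffices [7].

We remove the dependence on $n$ and $\Delta$ in one pass with deletions. Our sketches fall outside both settings of [6].

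**Theorem 1.** *There is a linear sketch of $\mathrm{poly}(k,d,1/\epsilon)\log(1/\delta)$ words that, for each fixed $P$ and each fixed nonempty $Q\subset[\Delta]^d$ with $|Q|\le k$, returns $(1\pm\epsilon)C(Q,P)$ with probability at least $1-\delta$. Updates and queries take $\mathrm{poly}(k,d,1/\epsilon)\log(1/\delta)\log\Delta$ word operations.*

**Theorem 2.** *There is a linear sketch of $2^{\mathrm{poly}(k/\epsilon)}+d\cdot\mathrm{poly}(k/\epsilon)$ words that, for each fixed $P$, returns $(1\pm\epsilon)\mathrm{OPT}$ with probability at least $2/3$.*

By [5], no sketch of the size in Theorem 2 can also report the clustering.

For fixed $k,d,\epsilon,\delta$ and $n\le\Delta^{O(1)}$, Theorem 1 uses $O(\log\Delta)$ bits, which is optimal. To see this, let $P$ be one point on the line whose decimal digits are all 1 or 8. Anyone who knows its leading digits learns the next digit from one query. This solves augmented indexing, which needs $\Omega(\log\Delta)$ bits [8].

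## 1.3 Discrete Geometric Space

A word has $O(\log(nd\Delta))$ bits. Space is the memory kept during the stream, including all random seeds. We assume $\epsilon,\delta\le1/3$ and $\Delta\ge2$, and "poly" alone means a polynomial in $k,d,1/\epsilon$. It suffices to prove error $O(\epsilon)$.

All features below are dyadic rationals with $O(\log\Delta)+\mathrm{poly}$ bits. The counters are therefore exact, and each fits in poly words.

## 1.4 Outline: Finding the Cost without Storing the Scales

We smooth the indicator of each grid cell of side $S$, multiply it by $\sqrt S$, and hash the cells of all scales into one table. A point $x$ then becomes a short vector $F(x)$, and $|F(x)-F(x')|^2$ is at most a bounded multiple of $|x-x'|$.

The sketch stores the second moment $\sum_pF(p)F(p)^T$. This gives $\sum_p\ell(p)^2$ for any linear function $\ell$ of $F$ chosen after the stream. Collisions between scales can be enormous, but a linear system cancels them exactly at the $k$ centers. What remains of them at a point $p$ has a square that is, on average, a small multiple of the cost of $p$.

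For Theorem 2 the centers are unknown. We show that OPT is close to a sum of optima of local problems of bounded size. Minimizing over all small corrections replaces the linear system. This recovers the important local problems up to translation and dilation, which is enough to determine their values.

We borrow Count-Min hashing [9], sign sketches [10], precision sampling [11], the Hilbert embedding of the square root of distance [12], smoothed multiscale coordinates [13, 14], and the shifting technique [15].

## 1.5 Paper Outline

Chapter 2 develops the common tools. Chapter 3 proves Theorem 1, Chapter 4 proves Theorem 2, and Chapter 5 concludes.

# Chapter 2: Preliminaries

## 2.1 Shifted Grids

Take nested grids whose sides are the powers of 16 between $1/\Gamma$ and $\Gamma\Delta$, where $\Gamma=2^{\mathrm{poly}}$ is sufficiently large. Translate all of them by one uniformly random vector from a lattice of spacing $\rho/\Gamma$. The small number $\rho$ is a power of two chosen later. With probability 0.99 one top cell contains $[1,\Delta]^d$, and we assume this.

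A point is *$\mu$-deep at side $S$* if its $\ell_\infty$-distance to the complement of its side-$S$ cell is at least $\mu S$. For $\mu\ge\rho$, a fixed point fails to be $\mu$-deep at a given side with probability $O(d\mu)$.

For a cell $u$ of side $S_u$, define

$$\phi_u(x)=\min\{1,\ \mathrm{dist}_\infty(x,\mathbb R^d\setminus u)/(\rho S_u)\}.$$

For $\alpha\in\{1/2,1/4\}$, summing two geometric series gives

$$\sum_uS_u^\alpha|\phi_u(x)-\phi_u(x')|\le\sum_S2S^\alpha\min\Big\{1,\frac{|x-x'|}{\rho S}\Big\}=O\big((|x-x'|/\rho)^\alpha\big).\tag{1}$$

The number of scales does not appear because $\alpha<1$.

## 2.2 Distances from Dyadic Ranges

Fix an accuracy $\eta$. Let $W$ be a suitably scaled and rounded Gaussian matrix with $d'=\mathrm{poly}(d/\eta)$ rows. With probability 0.99, $\|Wz\|_1=(1\pm\eta)|z|$ for all $z$ [16].

For a dyadic interval $I$, let $T_I(t)=\mathrm{dist}(t,\mathbb R\setminus I)$. Let $\Psi(x)$ have the coordinates $T_I((Wx)_i)/\sqrt{|I|}$, for $i\le d'$ and $1/\Gamma\le|I|\le\Gamma\Delta$. We round the factors $1/\sqrt{|I|}$ to relative error $\eta$.

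**LEMMA 1.** *Let $x,x'\in[\Delta]^d$ be at distance $r$. The intervals of length $\ell$ contribute $O(\min\{d'\ell,r^2/\ell\})$ to $|\Psi(x)-\Psi(x')|^2$, and the total is $(1\pm O(\eta))r$.*

*Proof.* For reals $t,t'$, at most two intervals of length $\ell$ have $T_I(t)\ne T_I(t')$, and each difference is at most $\min\{\ell,|t-t'|\}$. This proves the first claim. Parseval's identity for the Haar basis, applied to the indicator of $[t,t']$, reads

$$|t-t'|=\sum_I(T_I(t)-T_I(t'))^2/|I|.$$

Sum this over the rows of $W$. By the first claim, the omitted lengths contribute at most $\eta r$. □

We compress $\Psi$ by a normalized matrix $Z$ with $\Theta(\eta^{-2})$ independent rows of 4-wise independent signs. By [10], every fixed vector $v$ satisfies

$$\mathbb E\,\big||Zv|^2-|v|^2\big|\le\eta|v|^2.\tag{2}$$

## 2.3 One Count-Min Table for All Scales

Let $s\in\{2,4\}$ and $\alpha=1/s$. Suppose each cell $c$ has a feature vector $\Phi_c(x)$, all of the same dimension, and that for some $H\ge1$,

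$$\sum_c\|\Phi_c(x)-\Phi_c(x')\|_1\le H|x-x'|^\alpha.\tag{3}$$

Hash the cells by a function $h$ under which two cells collide with probability at most $1/B$. Put $F_b=\sum_{h(c)=b}\Phi_c$, and let $F$ be the concatenation of the $F_b$.

Fix a set $A$ of at most $k$ grid points, called *anchors*. Let $a(p)$ be the anchor nearest to $p$, let $r_p=|p-a(p)|$, and let $C=\sum_pr_p$. For a real function $f$, put $\|f\|_P=(\sum_p|f(p)|^s)^{1/s}$. Let $[f]$ be the least nonnegative number such that

$$|f(a)-f(a')|\le[f]\,|a-a'|^\alpha\quad(a,a'\in A),\qquad\|f-f\circ a\|_P\le[f]\,C^\alpha.$$

This is a seminorm, and (3) gives $[\langle y,F\rangle]\le H\|y\|_\infty$.

**LEMMA 2.** *Mark $K$ cells independently of $h$, and let $0<\zeta<1$. Suppose $B$ is a large enough polynomial in $k,K,H,1/\zeta$. With probability 0.99, each nonempty bucket $b$ has a main cell $c(b)$ such that every marked cell is main and, for all vectors $g$,*

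$$[\langle g,F_b-\Phi_{c(b)}\rangle]\le\zeta\|g\|_\infty.$$

*The same main cells can serve two feature systems that share $h$.*

We call $\langle g,F_b-\Phi_{c(b)}\rangle$ a *remainder*.

*Proof.* Put $\pi_c(x,x')=\|\Phi_c(x)-\Phi_c(x')\|_1/(H|x-x'|^\alpha)$, with $0/0=0$. Then $\sum_c\pi_c\le1$. Give the cell $c$ the weight

$$\omega_c=\mathbf 1[c\text{ is marked}]+\sum_{a\ne a'}\pi_c(a,a')+\sum_p\frac{r_p}{C}\pi_c(p,a(p)).$$

If there are two systems, include the sums for both. The total weight $\Omega$ is at most $K+2k^2+2$. By Markov's inequality, with probability 0.99 the sum of $\omega_c\omega_{c'}$ over ordered colliding pairs is at most $100\Omega^2/B$.

Choose the heaviest cell of each bucket as main. If the other cells of the bucket weigh $w$ in total, the bucket contributes at least $w^2$ to that sum. Hence $w\le10\Omega/\sqrt B\le(\zeta/H)^s<1$, so all marked cells are main.

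Between $x$ and $x'$, a remainder changes by at most $\|g\|_\infty H|x-x'|^\alpha\pi$, where $\pi\le1$ is the sum of $\pi_c(x,x')$ over the other cells. For two anchors, $\pi\le w$. For the pairs $(p,a(p))$, we have $\sum_pr_p\pi^s\le\sum_pr_p\pi\le wC$. Both required bounds follow. □

## 2.4 Exclusive Count by Cancellation

Arrange the cells in a tree in which a parent has $\lambda$ times the side of its children. A cell is *occupied* if it contains an anchor, and *branching* if it has at least two occupied children.

Give each occupied cell $c$ a representative anchor $a_c$, inherited from one of its occupied children. Call its other occupied children *side cells*. There are $|A|-1$ side cells in all. Write $u^+$ for the parent of $u$.

Assume that for every side cell $u$:

- $\phi_u=1$ on $A\cap u$;
- $S_u^\alpha\phi_u$ is a feature of a marked cell.

Telescoping along the path to an anchor gives, for every function $f$,

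$$f(a)=f(a_{\rm top})+\sum_{u\text{ side}}\phi_u(a)\big(f(a_u)-f(a_{u^+})\big)\qquad(a\in A).\tag{4}$$

**LEMMA 3.** *Suppose the conclusion of Lemma 2 holds with $\zeta\le1/(2k\lambda d)$. For every $f$ there are a vector $y$ with $\|y\|_\infty\le2\lambda d[f]$ and a number $\kappa$ such that*

$$\|f-\langle y,F\rangle-\kappa\|_P\le3\lambda dH[f]\,C^\alpha.$$

*Given $A$, they can be computed from the values of $f$ and $F$ on $A$.*

*Proof.* For each side cell $u$, put the coefficient $(f(a_u)-f(a_{u^+}))/S_u^\alpha$ on the coordinate of $F$ that holds $S_u^\alpha\phi_u$. Each coefficient has absolute value at most $\lambda d[f]$.

Subtract this combination and the constant $f(a_{\rm top})$ from $f$. By (4), the result agrees on $A$ with a sum of fewer than $k$ remainders. That sum has seminorm at most $k\zeta\lambda d[f]\le[f]/2$. Repeat the step on this sum, and add up the resulting geometric series.

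We obtain $y$ and $\kappa$ such that $f_0=f-\langle y,F\rangle-\kappa$ vanishes on $A$. Therefore $\|f_0\|_P\le[f_0]C^\alpha$, and $[f_0]\le(1+2\lambda dH)[f]$.

Vanishing on $A$ is a system of $|A|$ linear equations in the $|A|$ unknowns used. It is solvable for every $f$, so it is nonsingular and determines $y$ and $\kappa$. □

# Chapter 3: Median Cost Evaluation in Arbitrary Dimension

## 3.1 Overview

In this chapter $s=2$ and $\lambda=16$. For a cell $c$ with lowest corner $o_c$, let

$$\Phi_c(x)=S_c^{1/2}\phi_c(x)\big(1,\ (x-o_c)/S_c\big).$$

The calculation in (1) gives (3) with $H=O(d/\sqrt\rho)$. Take $h$ pairwise independent, and put $\hat\Psi=Z\Psi$ and $Y=(1,F,\hat\Psi)$.

The sketch consists of $G=\sum_pY(p)Y(p)^T$ and poly many matrices $G_w=\sum_pw(p)Y(p)Y(p)^T$. The weight functions $w$ are independent and are defined next.

## 3.2 Sums of a Homogeneous Function

Let $\beta$ be small, and let $n'\ge n/\beta^4$ be a power of two. Set $w(x)=\sigma(x)\lfloor n'/j(x)\rfloor$, where the pairs $(\sigma(x),j(x))$ are uniform in $\{\pm1\}\times[n']$ and 3-wise independent over grid points. For $t>0$,

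$$\frac1{t+1}-\frac1{n'}\le\Pr[|w(x)|>t]\le\frac1t.\tag{5}$$

The next lemma is a form of precision sampling [11].

**LEMMA 4.** *Let $v_x$ be vectors indexed by at most $n$ grid points, and let a bound $L\ge\sum_x|v_x|$ be known. Let $\Theta$ be 1-Lipschitz, with $\Theta(tv)=|t|\Theta(v)$ for real $t$. From $\beta^{-9}$ independent sums $z=\sum_xw(x)v_x$, one can estimate $\sum_x\Theta(v_x)$ within $O(\beta L)$ with probability $1-\beta$.*

*Proof.* Discard the zero vectors. Put $\theta=L/\beta^3$ and $z_x=w(x)v_x$, and define

$$X=\theta\frac{\Theta(z)}{|z|}\mathbf 1[|z|>\theta],\qquad X^*=\sum_x\theta\frac{\Theta(v_x)}{|v_x|}\mathbf 1[|z_x|>\theta].$$

By (5), $\mathbb EX^*=\sum_x\Theta(v_x)\pm O(\beta L)$.

Call $x$ *big* if $|z_x|>\beta\theta$. The expected number of big points is at most $\beta^2$. By (5), symmetry and pairwise independence, the sum of the terms that are not big has second moment at most $2\beta\theta L$. So the probability that no point is big and yet $X\ne0$ is at most $2\beta^4$.

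Call a big point $x$ *spoiled* if another point is big, or $|z-z_x|>\beta\theta$, or $(1-\beta)\theta<|z_x|\le(1+\beta)\theta$. Conditioned on $w(x)$, the first two events together have probability at most $3\beta^2$. By (5), the third occurs for $O(\beta^4)$ points in expectation. Thus $O(\beta^4)$ points are spoiled in expectation, and each accounts for at most $2\theta$ in $|X-X^*|$.

If $x$ is big and not spoiled, then $X=X^*=0$ unless $|z_x|>\theta$. In that case $|X-X^*|=O(\beta\theta)$, and this case has probability at most $\beta^3$.

Hence $\mathbb E|X-X^*|=O(\beta^4\theta)=O(\beta L)$. Average the copies of $X$ and apply Chebyshev's inequality, using $|X|\le\theta$. □

## 3.3 A Formula for the Cost

Take $A=Q$. Call a side $S$ *critical* if $|a-a'|/\Lambda\le S\le\Lambda|a-a'|$ for two distinct anchors. There are $O(k^2\log\Lambda)$ critical sides.

Let $\mu$ be a small constant times $1/(dk^3\log\Lambda)$. Choose $\Lambda=\mathrm{poly}$ so that $\mu\Lambda\ge16/\epsilon$, and require $\rho\le\mu/2$. With probability 0.99, every anchor is $\mu$-deep at each critical side and at the next smaller side. We work on this event.

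Two anchors share a cell at the largest side that is critical for them. They share no cell of side less than $|a-a'|/\sqrt d$. So every branching cell has a critical side.

Let $\mathcal C$ be the set of occupied cells of critical side. Mark these cells and their occupied children. The assumptions of Section 2.4 now hold. Define

$$\chi_c=\phi_c-\sum_{u\text{ occupied child of }c}\phi_u\qquad(c\in\mathcal C),$$

$$U(x)=\hat\Psi(x)-\hat\Psi(a_{\rm top})-\sum_{u\text{ side}}\phi_u(x)\big(\hat\Psi(a_u)-\hat\Psi(a_{u^+})\big),$$

$$I(p)=|U(p)|^2+\sum_{c\in\mathcal C}\chi_c(p)^2\big(r_p-|p-a_c|\big).$$

The function $U$ and all the $\chi_c$ vanish on $A$.

**LEMMA 5.** *For small enough $\eta,\rho=1/\mathrm{poly}$, with probability 0.9 we have $\sum_p|I(p)-r_p|=O(\epsilon C)$ and $\sum_p|U(p)|^2\le\mathrm{poly}\cdot C$.*

*Proof.* If $c$ is marked and $\phi_c(p)\ne\phi_c(a(p))$, then $r_p\ge\mu S_c/2$, because $a(p)$ is deep. In particular,

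$$\chi_c(p)\ne0\quad\text{implies}\quad S_c\le32r_p/\mu.\tag{6}$$

Also, $U(p)=U(p)-U(a(p))$ is a sum of at most $k$ vectors, each of expected squared norm $O(\sqrt d\,r_p/\mu)$ over $Z$. Hence

$$\mathbb E_Z|U(p)|^2+\mathbb E_Z|I(p)|=O(k^2\sqrt d/\mu)\,r_p.\tag{7}$$

This gives the second claim by Markov's inequality.

Let $c(p)$ be the smallest occupied cell containing $p$. Let $S$ be its side and $q$ its representative. If $S$ is critical, then $r_p\ge\mu S/16$, so $|p-q|=O(\sqrt d/\mu)r_p$.

If $S$ is not critical, we claim that $|p-q|\le(1+\epsilon)r_p$. Suppose $t=|q-a(p)|>0$. Since $t\le2|p-q|\le2\sqrt dS$, the side $S$ can fail to be critical only if $S>\Lambda t$. The largest side $S'\le\Lambda t$ is critical and smaller than $S$. So $p$ lies outside the side-$S'$ cell of $a(p)$, and $r_p\ge\mu S'\ge t/\epsilon$. The claim follows.

Call $p$ *clean* if it is $\rho$-deep at all sides of marked cells. For a clean point, $U(p)=\hat\Psi(p)-\hat\Psi(q)$ and $\chi_c(p)=\mathbf 1[c=c(p)]$. Lemma 1 and (2) then give

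$$\mathbb E_Z|I(p)-r_p|\le\big(\epsilon+O(\eta\sqrt d/\mu)\big)r_p.$$

A point fails to be clean with probability $O(d\rho k^2\log\Lambda)$, and in that case we use (7). The factor in (7) does not depend on $\rho$ or $\eta$. Choosing both small makes the expected total error $O(\epsilon C)$, and Markov's inequality finishes the proof. □

## 3.4 Median Cost Evaluation

*Proof of Theorem 1.* For $c\in\mathcal C$, define

$$\ell_c(x)=S_c^{1/2}\chi_c(x)\big(1,(x-o_c)/S_c\big),$$

and let $\ell_{c,0}$ be its first coordinate. By (6), $\sum_p|\ell_c(p)|^2\le\mathrm{poly}\cdot C$.

For $t\in[0,1]^d$ and $x=o_c+S_ct$, let $\psi_c(t)=(\mathrm{dist}(x,Q)-|x-a_c|)/S_c$. This function is 2-Lipschitz and bounded by $\sqrt d$. Define

$$\Theta_c(v_0,v')=|v_0|\,\psi_c(\mathrm{clip}(v'/v_0)),\qquad\Theta_c(0,v')=0,$$

where clip is the projection onto $[0,1]^d$. The function $\Theta_c$ is homogeneous as in Lemma 4. It is $O(\sqrt d)$-Lipschitz, because only coordinates of $v'/v_0$ that lie in $[0,1]$ enter its derivative. Moreover,

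$$I(p)=|U(p)|^2+\sum_{c\in\mathcal C}\Theta_c\big(\ell_{c,0}(p)\,\ell_c(p)\big).\tag{8}$$

The functions $U$ and $\ell_c$ are linear combinations of $1$, $\hat\Psi$ and features of marked cells. The coefficients of those features are $O(1)$ in $\ell_c$. In $U$ they are at most poly with probability 0.99, by Lemma 1, (2) and Markov's inequality.

Each marked feature is a coordinate of $F$ minus a remainder. The query algorithm knows $Q$, so it can evaluate this remainder on $Q$ and apply Lemma 3 to it. This yields a linear function of $Y$ within $O(dH\zeta\sqrt C)$ of the feature in $\|\cdot\|_P$.

Substitute these functions into $U$ and $\ell_c$, obtaining linear functions $\tilde U$ and $\tilde\ell_c$ of $Y$. By Cauchy–Schwarz, the sum of (8) over $P$ changes by at most $\mathrm{poly}\cdot\zeta C$. This is at most $\epsilon C$ for some $\zeta=1/\mathrm{poly}$, so $B=\mathrm{poly}$ suffices.

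The matrix $G$ gives $\sum_p|\tilde U(p)|^2$ exactly. It also gives $L_c=\sum_p|\tilde\ell_c(p)|^2$, which is at most $\mathrm{poly}\cdot C$.

For each $c\in\mathcal C$, let $v_x$ be $\tilde\ell_{c,0}(x)\tilde\ell_c(x)$ times the multiplicity of $x$. These vectors do not depend on the weights, and $G_w$ gives $\sum_xw(x)v_x$. Apply Lemma 4 with $L=L_c$ and small $\beta=1/\mathrm{poly}$. With probability 0.99, this estimates the remaining terms of (8), summed over $P$, with total error $O(\epsilon C)$.

By Lemma 5, the result is $(1\pm O(\epsilon))C$ with probability at least $2/3$. Return the median of $O(\log(1/\delta))$ independent copies. □

Each copy has poly counters and poly words of seeds. An update evaluates $Y$ at one point, and a query evaluates it at $k$ points. Each evaluation takes $\mathrm{poly}\cdot\log\Delta$ operations, and the remaining linear algebra takes poly operations.

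# Chapter 4: Estimating the Optimal Cost

## 4.1 Overview

We first project by a normalized random sign matrix with $O(\epsilon^{-2}\log(k/\epsilon))$ rows. With probability 0.99 this preserves the k-median cost of every partition of $P$ into $k$ parts within $1\pm\epsilon$ [17]. Storing the matrix takes $d\cdot\mathrm{poly}(k/\epsilon)$ words. We apply the normalization only to the final answer, so coordinates remain integers. From now on $d=\mathrm{poly}(k/\epsilon)$.

For integer points, OPT is zero or at least 1. Scale the coordinates by $\lceil n\sqrt d/\epsilon\rceil$, translate, and rename $\Delta$. Rounding an optimal solution then gives a set $A$ of grid points with $\mathrm{OPT}\le C\le(1+\epsilon)\mathrm{OPT}$. Only the analysis uses $A$.

Let $\lambda=16^M$. We keep only the sides $S_j=16^t\lambda^j$, where $t$ is uniform in $\{0,\dots,M-1\}$. A cell of side $S_j$ has *level* $j$, and so does a length in $(S_{j-1},S_j]$. Let $C_j$ be the sum of those $r_p$ that have level $j$.

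Put $N=k\lceil k^2+k/\epsilon\rceil$ and $J=k^2+N/\epsilon$. A level is

- *branching* if it is the level of a distance between two anchors;
- *principal* if it is branching or $C_j>\epsilon C/k$;
- *important* if it is branching or $C_j>\epsilon C/N$.

There are at most $N/k$ principal levels and at most $J$ important levels. Principal levels are important. These sets depend on $t$ but not on the translation. We mark the occupied cells at important levels.

Let $\mu$ be a small constant times $1/(dkJ)$, and let $\Lambda=\max\{100d/\epsilon^2,2/\mu\}$. Let $e_p$ be the largest $S_j$ with $\mu S_j\le r_p$, or zero if $r_p=0$. We use the following events, where $\gamma$ is fixed in Section 4.3.

- **(G1)** Every anchor distance of level $j$ lies in $[\Lambda S_{j-1},S_j/\Lambda]$, and $\Lambda\sum_pe_p\le\epsilon C$.
- **(G2)** For every important level $j$, all anchors are $\mu$-deep at sides $S_j$ and $S_{j-1}$.
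- **(G3)** For every important level $j$, at most $\gamma C/S_{j-1}$ points of $P$ fail to be $\rho$-deep at side $S_{j-1}$.

These hold together with probability 0.97. For (G1), an anchor distance violates the first condition with probability $O(\log\Lambda/M)$, and $\mathbb Ee_p=O(r_p/(\mu M))$. So $M=\mathrm{poly}$ suffices. Event (G2) follows from a union bound.

For (G3), take $\rho$ to be a small constant times $\gamma\mu/(dJ)$. Under (G2), a point counted in (G3) has $r_p\ge\mu S_{j-1}/2$. At most $2C/(\mu S_{j-1})$ points have such an $r_p$, and each fails to be $\rho$-deep with probability $O(d\rho)$. Now apply Markov's inequality.

By (G1) and (G2), two anchors whose distance has level $j$ share a cell of level $j$ and lie in different children of it. Thus branching cells are marked.

## 4.2 Decomposition into Local Problems

Let $n_u$ be the number of points of $P$ in a cell $u$, and let $z_u$ be its midpoint. For a child $u$ of $c$ and a nonempty set $X$ in the closure of $c$, define

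$$D(u,X)=\big(\mathrm{dist}(z_u,X)-3\sqrt d\,S_u\big)_+,\qquad\mathrm{opt}_c(i)=\min_{|X|\le1+i}\ \sum_{u\text{ child of }c}n_uD(u,X).$$

So each cell receives one center for free. Put $m_u=\min\{n_u,n_c-n_u\}$.

**LEMMA 6.** *Replacing every $n_u$ by $m_u$ leaves $\mathrm{opt}_c(i)$ unchanged.*

*Proof.* Only a child $u$ with a strict majority is affected, and its new weight equals the total weight of the other children. Move the point of $X$ nearest to $z_u$ toward $z_u$ by $D(u,X)$. This does not increase the cost under the new weights. Afterwards $D(u,X)=0$, so the two costs agree. □

Thus $\mathrm{opt}_c(i)$ is determined by the products $S_um_u$, indexed by the position of $u$ in $c$. Neither the level nor the location of $c$ is needed.

For a cell $c$ of level $j$, define

$$C_c=\sum_{p\in c:\ S_{j-1}<r_p<\mu S_j}r_p,\qquad E_c=\sqrt d\,S_j\cdot\#\{p\in c:r_p\ge\mu S_j\}.$$

By (G1), $\sum_cE_c\le2\sqrt d\sum_pe_p\le\epsilon C$. Every unmarked cell has $C_c\le\epsilon C/N$. Indeed, either its level is not important, or it is unoccupied and (G2) gives $C_c=0$.

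**LEMMA 7.** *There are integers $k_c\ge0$ with $\sum_ck_c\le k-1$ such that $\mathrm{opt}_c(k_c)\le C_c+E_c$ for every cell $c$.*

*Proof.* Let $k_c$ be the number of occupied children minus one, or zero if $c$ is unoccupied. These numbers sum to $|A|-1$.

Let $c$ have level $j$, and call an anchor *near* if its distance to $c$ is less than $\mu S_j$. If no anchor is near, let $X$ be any one point of $c$. Otherwise there are two cases.

- If $j$ is branching, the near anchors lie in $c$ by (G2). Let $X$ contain one anchor from each occupied child.
- If $j$ is not branching, then by (G1) any two near anchors are within $S_{j-1}$ of each other. Let $X$ be the projection of one of them onto the closure of $c$.

Consider a point $p$ in a child $u$. If $r_p<\mu S_j$, then $a(p)$ is near, so $\mathrm{dist}(p,X)\le r_p+\sqrt dS_{j-1}$. Hence $D(u,X)\le(r_p-S_{j-1})_+$. For every other point we use $D(u,X)\le\sqrt dS_j$. □

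**LEMMA 8.** *Let $\mathcal C$ be the set of occupied cells at principal levels. For all integers $k_c\ge0$ with $\sum_{c\in\mathcal C}k_c\le k-1$,*

$$\mathrm{OPT}\le(1+\epsilon)\sum_{c\in\mathcal C}\mathrm{opt}_c(k_c)+\sum_{j\text{ not principal}}C_j+O(\epsilon C).$$

*Proof.* Let $X_c$ attain $\mathrm{opt}_c(k_c)$. We define a set $Q(u)$ recursively for occupied cells $u$.

Descend from $u$ through occupied cells to the first $c\in\mathcal C$, allowing $c=u$. The path is unique, since all branching cells belong to $\mathcal C$. If there is no such $c$, let $Q(u)$ be the single anchor in $u$.

Otherwise, call an occupied child $v$ of $c$ *open* if some point of $X_c$ is within $\sqrt\Lambda S_v$ of $z_v$. Midpoints of occupied children are at least $(\Lambda-\sqrt d)S_v$ apart, so different open children use different points. Form $Q(u)$ from $X_c$ by replacing one such point with $Q(v)$, for each open child $v$.

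By induction, $Q=Q(\mathrm{top})$ has at most $1+\sum k_c\le k$ points. To bound its cost, follow a point $p$ down the recursion until it stops.

*Case 1: $p$ reaches $c\in\mathcal C$ and lies in a child $v$ that is not open.* Write $D=D(v,X_c)$, and let $x\in X_c$ be nearest to $z_v$. If $x$ was kept, then $\mathrm{dist}(p,Q)\le D+4\sqrt dS_v$. If $x$ was replaced, then $\mathrm{dist}(p,Q)\le D+2\sqrt\Lambda S_v$.

If $v$ is unoccupied, (G2) gives $S_v\le e_p$, so the added term is $O(\Lambda e_p)$. Suppose $v$ is occupied. Then $D\ge(\sqrt\Lambda-3\sqrt d)S_v$. If moreover $x$ was replaced, it is close to another occupied child, so $D\ge\Lambda S_v/2$. In both situations the added term is at most $\epsilon D$.

*Case 2: $p$ reaches $u$, and either $c$ does not exist or $p\notin c$.* If $r_p\ge\mu S_u$, then $\mathrm{dist}(p,Q)\le\sqrt dS_u\le\sqrt d\,e_p$. Assume instead that $r_p<\mu S_u$. Then $a(p)\in u$, by (G2) or because $u$ is the top cell.

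If $c$ does not exist, then $a(p)\in Q$, and $r_p$ is zero or has a level that is not principal.

If $c$ exists, then $a(p)\in c$ and $p\notin c$. So $S_c\le e_p$ and $\mathrm{dist}(p,Q)\le r_p+\sqrt d\,e_p$. Either $r_p\le S_c\le e_p$, or $S_c<r_p\le S_u$ and the level of $r_p$ is not principal.

Sum these bounds over $p$ and apply (G1). □

## 4.3 Point Query without Knowing the Centers

For $s\in\{2,4\}$, let $\Phi_c$ list the functions $S_u^{1/s}\phi_u$ over the children $u$ of $c$, indexed by position. By (1), condition (3) holds with $H=O(\rho^{-1/2})$. By (G2), the assumptions of Section 2.4 hold.

Hash a cell $c$ of level $j$ to $h(c)=(h_1(j),h_2(c))\in[B]^2$, using two independent pairwise independent functions. For both values of $s$, the sketch stores the tensor $\sum_p(1,F(p))^{\otimes s}$.

Fix a bucket $b$ and a child position $u$. For $\tau\in[0,1]$, let $g_\tau$ equal $1-\tau$ at position $u$ and $-\tau$ elsewhere. The sketch determines

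$$\hat V_s=\min\big\{\|\langle g_\tau,F_b\rangle-\langle y,F\rangle-\kappa\|_P^s:\ \tau\in[0,1],\ \|y\|_\infty\le2\lambda d\zeta,\ \kappa\in\mathbb R\big\}.$$

For the main cell $c$ of $b$, this will approximate

$$V_s=S_u\min_{\tau\in[0,1]}\big(n_u(1-\tau)^s+(n_c-n_u)\tau^s\big).$$

Let $x^3\in[0,1]$ be the ratio of the smaller of $n_u$ and $n_c-n_u$ to the larger. Direct minimization gives

$$V_2=\frac{S_um_u}{1+x^3},\qquad V_4=\frac{S_um_u}{(1+x)^3}.$$

The function $\vartheta(x)=(1+x)^3/(1+x^3)$ increases from 1 to 4 on $[0,1]$, with $\vartheta'(x)\ge3(1-x)$. So its inverse is Hölder continuous with exponent $1/2$.

Let $\hat x=\vartheta^{-1}(\hat V_2/\hat V_4)$, with the ratio clipped to $[1,4]$, and let $\hat x=0$ if $\hat V_4=0$. The point query returns $\hat m(b,u)=(1+\hat x^3)\hat V_2$.

Choose the remaining parameters in this order:

1. $\xi=\epsilon/(Nd\lambda^{d+1})$.
2. $\gamma$ is a small constant times $\xi^4$, which fixes $\rho$ and $H$.
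3. $\zeta=\gamma/(12\lambda^2d^2H)$.
4. $B$ is large enough for Lemma 2 and Lemma 10.

All these numbers and their inverses are at most $2^{\mathrm{poly}}$.

**LEMMA 9.** *Suppose the conclusion of Lemma 2 holds. For every bucket $b$ with main cell $c$, and every child $u$ of $c$, we have $\hat m(b,u)\le4S_um_u+\xi C$. If $c$ is marked, then*

$$|\hat m(b,u)-S_um_u|\le\epsilon S_um_u+\xi C.$$

*Proof.* Write $\langle g_\tau,F_b\rangle=\langle g_\tau,\Phi_c\rangle+R_\tau$, where $[R_\tau]\le\zeta$. The first term vanishes outside $c$. Its absolute value is at most $(1-\tau)S_u^\alpha$ on $u$ and at most $\tau S_u^\alpha$ on $c\setminus u$. Cancelling $R_\tau$ by Lemma 3 gives

$$\hat V_s^{1/s}\le V_s^{1/s}+\gamma C^\alpha.\tag{9}$$

Thus $\hat m\le2\hat V_2\le4S_um_u+4\gamma^2C$, which proves the first claim. It also proves the second when $S_um_u\le\sqrt\gamma\,C$, since both quantities are then $O(\sqrt\gamma\,C)$.

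Now let $c$ be marked, with $S_um_u>\sqrt\gamma\,C$. Take any feasible $\tau,y,\kappa$, and put $f=R_\tau-\langle y,F\rangle-\kappa$. Then $[f]\le3\lambda dH\zeta=\gamma/(4\lambda d)$. Replacing $f$ by $f\circ a$ changes the norm in the definition of $\hat V_s$ by at most $\gamma C^\alpha$.

For $p\in c$ we have $|a(p)-a_c|\le2|p-a_c|\le2\sqrt d\lambda S_u$. Therefore $|f(a(p))-f(a_c)|\le\gamma S_u^\alpha/2$. On the points of $c$ that are $\rho$-deep in their child, the modified function equals

$$S_u^\alpha\big(\mathbf 1[p\in u]-\tau'\pm\gamma/2\big)$$

for one real number $\tau'$. By (G3), these points include a $1-\sqrt\gamma$ fraction of the points in $u$, and the same fraction of the points in $c\setminus u$. Also,

$$(|1-\tau'|-\gamma/2)_++(|\tau'|-\gamma/2)_+\ge1-\gamma.$$

It follows that

$$\hat V_s^{1/s}\ge(1-\gamma)\big((1-\sqrt\gamma)V_s\big)^{1/s}-\gamma C^\alpha.$$

Combine this with (9) and $V_s\ge S_um_u/8>\sqrt\gamma\,C/8$. We get $\hat V_s=(1\pm O(\sqrt\gamma))V_s$ for both values of $s$. Hence $|\hat x-x|=O(\gamma^{1/4})$ and $\hat m=(1\pm O(\gamma^{1/4}))S_um_u$. □

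Let $\widehat{\mathrm{opt}}_b(i)$ be the local optimum of a cell whose children have unit side and weights $\hat m(b,u)$. It is zero for an empty bucket. There are $\lambda^d$ children, and all distances in this cell are at most $\sqrt d\lambda$. So Lemmas 6 and 9 give, for the main cell $c$ of $b$,

$$\widehat{\mathrm{opt}}_b(i)\le4\,\mathrm{opt}_c(i)+\epsilon C/N,\tag{10}$$

$$|\widehat{\mathrm{opt}}_b(i)-\mathrm{opt}_c(i)|\le\epsilon\,\mathrm{opt}_c(i)+\epsilon C/N\qquad\text{if }c\text{ is marked}.\tag{11}$$

## 4.4 Cost of the Remaining Levels

The levels that are not principal each have small cost, but together they may carry most of it. We measure them all at once.

For $i\in[B]$, let $\Psi_i$ be the part of $\Psi$ coming from intervals whose length has a level $j$ with $h_1(j)=i$. Put $\hat\Psi_i=Z\Psi_i$. The sketch stores the second-moment matrix of $(\hat\Psi_1,\dots,\hat\Psi_B)$ over $P$.

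For $I\subset[B]$, delete the rows and columns of the blocks in $I$. Let $T(I)$ be the sum of all but the $k$ largest eigenvalues of the remaining matrix.

**LEMMA 10.** *For suitable $M,1/\eta=\mathrm{poly}$ and $B\ge\mathrm{poly}$, the following hold with probability 0.95. For every $I$,*

$$T(I)\le\sum_{j:\,h_1(j)\notin I}C_j+\epsilon C.$$

*If $I$ is the image of the principal levels under $h_1$, then*

$$T(I)\ge\sum_{j\text{ not principal}}C_j-O(\epsilon C).$$

*Proof.* Ignore the points with $r_p=0$ in the next estimate. Let $j$ be the level of $r_p$, and put $i(p)=h_1(j)$. By Lemma 1, intervals of other levels contribute $O(d'S_{j-1}+r_p^2/S_j)$ to $|\Psi(p)-\Psi(a(p))|^2$. The expectation of this over $t$ is $O(d'r_p/M)$. By (2) and Markov's inequality, with probability 0.99,

$$\sum_p\sum_i\Big||\hat\Psi_i(p)-\hat\Psi_i(a(p))|^2-r_p\mathbf 1[i=i(p)]\Big|\le\epsilon^2C/k.\tag{12}$$

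Consider the matrix with rows $(\hat\Psi_i(p))_{i\notin I}$. The number $T(I)$ is its squared Frobenius distance from the matrices of rank at most $k$. Subtract the matrix with rows $(\hat\Psi_i(a(p)))_{i\notin I}$, which has rank at most $k$, and call the difference $R$. Then $T(I)\le\|R\|_F^2$, so (12) gives the first claim. Also, $T(I)$ is at least the squared distance from $R$ to rank $2k$.

For the second claim, write $R=R_0+R_1$, where row $p$ of $R_0$ keeps only block $i(p)$. By (12), $\|R_1\|_F\le\epsilon\sqrt C$. The matrix $R_0^TR_0$ is block diagonal.

By the collision argument of Lemma 2, with probability 0.99 the levels other than the heaviest have total cost at most $10C/\sqrt B$ in every block. The retained blocks contain no principal level. So each has trace $O(\epsilon C/k)$, and removing $2k$ eigenvalues of $R_0^TR_0$ loses $O(\epsilon C)$.

With probability 0.99, the non-principal levels that collide with principal ones have total cost at most $100NC/B$. Therefore $\|R_0\|_F^2\ge\sum_{j\text{ not principal}}C_j-O(\epsilon C)$. The triangle inequality for $R=R_0+R_1$ completes the proof. □

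## 4.5 Algorithm: Exhaustive Search over Buckets

For a set $\mathcal B\subset[B]^2$, let $I(\mathcal B)$ be the set of its first coordinates. The algorithm returns

$$\max_{|\mathcal B|\le N}\Big(T(I(\mathcal B))+\min_{\sum_bk_b\le k-1}\ \sum_{b\in\mathcal B}\widehat{\mathrm{opt}}_b(k_b)\Big),\tag{13}$$

where the $k_b$ are nonnegative integers.

*Proof of Theorem 2.* All the events above hold together with probability at least $2/3$.

For the upper bound, fix any $\mathcal B$. Give each bucket the number $k_c$ that Lemma 7 assigns to its main cell. By (10), the buckets with unmarked main cells contribute $O(\epsilon C)$ in total. By (11), the others contribute at most

$$(1+\epsilon)\sum_{j:\,h_1(j)\in I(\mathcal B)}C_j+O(\epsilon C).$$

Adding the first bound of Lemma 10 shows that (13) is at most $(1+O(\epsilon))C$.

For the lower bound, take $\mathcal B=h(\mathcal C)$, with $\mathcal C$ as in Lemma 8. This set has at most $N$ buckets. The cells of $\mathcal C$ are marked, so they are the main cells of distinct buckets. By (11) and Lemma 10, every allocation has value at least

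$$(1-\epsilon)\sum_{c\in\mathcal C}\mathrm{opt}_c(k_{h(c)})+\sum_{j\text{ not principal}}C_j-O(\epsilon C).$$

By Lemma 8, this is at least $(1-O(\epsilon))\mathrm{OPT}$. Since $C\le(1+\epsilon)\mathrm{OPT}$, the theorem follows. □

Besides the initial projection, the sketch holds three tensors of order at most four and dimension $2^{\mathrm{poly}(k/\epsilon)}$. Its other seeds take $\mathrm{poly}(k/\epsilon)$ words. The optimization (13) has a number of variables that depends only on $k$ and $\epsilon$.

# Chapter 5: Conclusion and Future Work

For fixed $k$, $d$ and $\epsilon$, a constant number of words suffices in one pass with deletions to estimate both the cost of a given set of centers and the optimal cost, each with constant success probability. With the lower bound of [5], this separates estimating the k-median value from reporting a clustering.

We have not optimized the polynomials, so the earlier structures remain smaller for moderate $\Delta$. Two questions remain open. The first is whether Theorem 2 holds with polynomial dependence on $k$ and $1/\epsilon$. The second is the part of the question in [1] that concerns time, since our updates still visit $\log\Delta$ scales.
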